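# On the Limits of Local Re-Encodings for Bounded-Weight MaxSAT Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** After the dual-rail transformation, MaxSAT resolution refutes pigeonhole formulas in polynomially many steps. This raises the question of whether other hard formulas only need other transformations. This paper proves lower bounds for a large class of transformations at once. Let $N$ be the number of original variables and $c$ any constant. A transformation may depend on the formula and add any number of variables. Each new variable must have a defining circuit of size $N^c$, and each hard clause or small group of soft clauses must be justified by $N^c$ input clauses. Proofs may use clauses of width $N^c$ and store $N^c$ learned hard clauses at a time. For random CNF formulas whose width is a large enough multiple of $\log N$, the length of such a proof times its largest weight is at least $2^{(1/2-\varepsilon)N}$ with high probability. For formulas composed with sufficiently large random functions, a short proof with small weights yields a low-degree Sherali–Adams refutation of the base formula. Exponential bounds follow for composed Urquhart formulas, and for formulas with short resolution refutations. All the hard formulas have polynomial size, larger than $N^c$.

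## 1 Introduction

Clause-learning SAT solvers produce resolution proofs. They therefore need exponential time on pigeonhole formulas [12], Urquhart formulas [21] and random formulas [5]. Ignatiev, Morgado and Marques-Silva [13] showed that the first of these obstacles disappears after a change of encoding. Their dual-rail transformation maps a CNF formula to a Horn MaxSAT instance, on which MaxSAT resolution proves the pigeonhole principle in polynomial size. They proposed two continuations: to find similar transformations for other hard formulas, and to invoke such transformations on demand inside a SAT solver.

Lower bounds are known for the dual-rail encoding itself [2]. They do not limit this programme, since a formula that defeats one encoding may yield to another. The difficulty is that new variables can stand for parities, counters or arbitrary computations, and these need not simplify under restrictions.

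This paper treats all transformations and inference rules that are *local*, in the following sense. Fix a constant $c$. Every constraint, viewed as a function of the $N$ original variables, has a circuit of size $N^c$. Every piece of the encoding and every inference involves at most $N^c$ constraints and depends on at most $N^c$ input clauses. The solver may re-encode as often as it likes. It may hold any number of soft constraints, but its learned hard constraints must fit into a circuit of size $N^c$ at each moment.

Let $L$ be the length of such a run and $W$ its largest weight. For every $c$ and every $\varepsilon>0$, the paper proves the following.

1. For random $k$-CNF formulas with $N2^k$ clauses, where $k$ is a large enough multiple of $\log N$, we have $LW\ge 2^{(1/2-\varepsilon)N}$ with high probability (Corollary 1).
2. Suppose each variable of a formula is replaced by a random function of sufficiently many bits. Then, with high probability, any run with small $LW$ gives a low-degree Sherali–Adams refutation of the original formula (Theorems 1 and 3).
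3. Urquhart formulas composed in this way need $LW\ge2^{\Omega(N)}$. Some formulas with polynomial-size resolution refutations need $LW\ge2^{N^{\Omega(1)}}$ (Theorem 4).

The lower bounds also hold for tree-like semantic proofs whose lines are circuits of size $N^c$. Hence tree-like Frege with a fixed polynomial bound on line size does not simulate resolution. Whether it simulates its dag-like version was left open in [6].

Two limitations should be stated at the outset. First, the hard formulas are larger than $N^c$. This is unavoidable for semantic inference rules, because a line that can hold the whole formula makes every refutation short. Second, the bounds do not cover arbitrarily large weights or an unbounded store of learned clauses. In particular, they are not lower bounds for extended resolution.

Section 2 gives definitions and discusses related work. Section 3 defines local runs and reduces them to linear identities. Section 4 treats random formulas and Section 5 treats composed formulas. Section 6 concludes.

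## 2 Preliminaries

Let $\mathcal F$ be a CNF formula on $N$ variables, let $Q=\{0,1\}^N$, and let $\mu$ be the uniform measure on $Q$. Subsets of $Q$ are identified with their indicator functions. For a clause $C$, the subcube of assignments that falsify $C$ is $A(C)$. Logarithms are binary. Circuits have fan-in two, so for large $s\ge N$ at most $2^{s^2}$ sets have circuits of size $s$. "With high probability" means with probability $1-o(1)$ as $N\to\infty$.

### 2.1 MaxSAT Resolution & the Dual-Rail Encoding

A MaxSAT instance has hard clauses and weighted soft clauses. For a multiset $\mathcal S$ of soft clauses, $\mathrm{cost}_{\mathcal S}(x)$ is the total weight of those falsified by $x$. MaxSAT resolution [3, 18] moves weight from two clauses $v\vee D$ and $\neg v\vee D'$ to the resolvent $D\vee D'$. It adds compensation clauses so that the cost of every assignment is unchanged. A hard premise remains available.

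The dual-rail encoding [13] has variables $p_i$ and $n_i$, standing for $x_i$ and $\neg x_i$. Each clause of $\mathcal F$ becomes a hard clause, with $x_i$ replaced by $\neg n_i$ and $\neg x_i$ by $\neg p_i$. The clauses $\neg p_i\vee\neg n_i$ are also hard, and the unit clauses $p_i$ and $n_i$ are soft. Deriving $N+1$ empty soft clauses refutes $\mathcal F$.

### 2.2 Counting Refutations

**Definition 1.** Let $\mathcal L$ be a family of subsets of $Q$. A *counting refutation* of $\mathcal F$ over $\mathcal L$ is an identity of functions on $Q$,
$$\sum_j a_j\,\big(S_j\cap A(C_j)\big)-\sum_j b_j\,T_j=1, \tag{1}$$
with $S_j,T_j\in\mathcal L$, $C_j\in\mathcal F$, $a_j\in\mathbb R$ and $b_j\ge0$. Its *mass* is $\sum|a_j|+\sum b_j$.

The mass is always at least 1. When $\mathcal L$ is the family of subcubes, (1) is a *Sherali–Adams* refutation. Its *degree* is the largest codimension of a subcube $S_j\cap A(C_j)$ or $T_j$. A *conical junta* is a nonnegative combination of subcubes, with degree and mass defined in the same way.

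A *tree-like semantic refutation* over $\mathcal L$ [6] is a binary tree labelled by sets. Leaves are labelled by sets $A(C)$ with $C\in\mathcal F$, and the root by $Q$. Every internal label belongs to $\mathcal L$ and is contained in the union of the labels of its children.

### 2.3 Standard Tools

For a multilinear polynomial $h$ in $\pm1$ variables, $\|h\|$ is the Euclidean norm of its coefficient vector.

**Lemma 1.** If $h$ has degree at most $D$, where $D\ge1$, and $r\ge4$, then $\Pr_y[\,|h(y)|>r^D\|h\|\,]\le2^{-r}$ for uniform $y$.

*Proof.* Hypercontractivity [20, Theorem 9.21] gives $\mathbb E|h|^r\le (r^{D/2}\|h\|)^r$. Apply Markov's inequality. ∎

The next lemma is the density-restoring decomposition of [10, 16], known in combinatorics as spread approximation [17].

**Lemma 2.** Assign to each $x\in Q$ a finite set $\varphi(x)$ of *items*. Let $0<\theta<1$ and $1\le w\le t$. Every $S\subseteq Q$ can be partitioned into a *remainder* $R$ and nonempty *pieces* $P$, each with a *kernel* $K_P$, such that:

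- (a) $|K_P|<w$, and $K_P\subseteq\varphi(x)$ for all $x\in P$;
- (b) $\Pr_{x\in P}[I\subseteq\varphi(x)]\le\theta^{|I|}$ whenever $I\cap K_P=\emptyset$ and $|I|+|K_P|\le t$;
- (c) $R$ is empty, or $\mu(R)\le\theta^{-|K|}\mu\{x:K\subseteq\varphi(x)\}$ for some $K$ with $w\le|K|\le t$.

*Proof.* Start with $R=S$. While $R\ne\emptyset$, choose a largest $K$ with $|K|\le t$ and $\Pr_{x\in R}[K\subseteq\varphi(x)]\ge\theta^{|K|}$. The empty set always qualifies. If $|K|\ge w$, stop; then (c) holds. Otherwise remove from $R$ the piece $\{x\in R:K\subseteq\varphi(x)\}$, with kernel $K$. Maximality of $K$ gives (b). ∎

### 2.4 Related Work

Bonet et al. [2] prove that the parity principle is hard for dual-rail MaxSAT resolution, and that the weighted version simulates resolution. Filmus et al. [8] translate MaxSAT resolution into identities between subcubes and obtain lower bounds for Tseitin formulas. Göös et al. [9] show that Sherali–Adams with small coefficients and low degree does not simulate resolution. These results concern fixed encodings. Lower bounds for unrestricted dag-like proofs are known when the added functions are special: subquadratically many variables of small arity [14], or parities [4], for example.

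The closest work is that of de Rezende, Engström, Ghannane and Risse [6]. They prove superpolynomial bounds on clique formulas for tree-like semantic proofs over any family of lines that is not too large. They combine the pseudo-measure method of [7], which builds on pseudo-calibration [1], with a union bound over lines. Section 4 follows this plan. Tree-like proofs only require the pseudo-measure to be small inside axioms. Counting refutations also require it to be nearly nonnegative on every line, and [6] notes that the known argument for this seems to depend on the structure of the lines. Lemma 6 proves near-nonnegativity using only the number of lines. Proposition 2 shows that counting refutations can be exponentially shorter than tree-like ones.

Section 5 adapts the approximation by conical juntas from [10, 16]. In [16], the number of nonnegative functions available to a linear program is what is being bounded. Here the family may have far more than $2^N$ members, and the proof selects from it after seeing the formula.

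## 3 Reducing MaxSAT Runs to Counting Refutations

Some restriction on transformations is needed, since otherwise an unsatisfiable formula could be mapped to the empty clause. The restriction used here is that correctness can be checked piece by piece.

Fix integers $s\ge N$ and $W\ge1$. A *soft constraint* is a circuit of size at most $s$ over $x_1,\dots,x_N$, with an integer weight in $[-W,W]$. An inequality is *locally valid* on $U\subseteq Q$ if there are at most $s$ clauses of $\mathcal F$ such that it holds for every $x\in U$ satisfying them.

**Definition 2.** A *local MaxSAT refutation* of $\mathcal F$ on $U$ has the following form.

1. It starts with a list of *gadgets*. A gadget is a multiset $\mathcal S$ of at most $s$ soft constraints, with an integer *budget* $K\in[-sW,sW]$, such that $\mathrm{cost}_{\mathcal S}\le K$ is locally valid on $U$. The working formula is the multiset union of the gadgets.
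2. A *step* replaces a part $\mathcal A$ of the working formula by a multiset $\mathcal B$. Each has at most $s$ soft constraints, and $\mathrm{cost}_{\mathcal B}\le\mathrm{cost}_{\mathcal A}$ is locally valid on $U$.
3. At the end all weights are nonnegative, and the copies of the false constraint $\bot$ have total weight greater than the sum of the budgets.

Its *length* is the number of gadgets and steps.

**Example 1 (Dual-rail encoding).** Substitute $x_i$ for $p_i$ and $\neg x_i$ for $n_i$. The pair $\{p_i,n_i\}$ is a gadget with budget 1. Every hard clause becomes a tautology or a clause of $\mathcal F$. Hard clauses have only negative literals, so two of them never resolve. Every MaxSAT resolution step is therefore a step of Definition 2, with $s=O(N)$. The pigeonhole refutations of [13] have $W=1$.

**Example 2 (Other transformations).** Suppose that each new variable is defined by a circuit of size $N^c$, which may depend on $\mathcal F$. Suppose that, given these definitions, each hard clause follows from $N^c$ clauses of $\mathcal F$, and that the soft clauses split into gadgets. Consider a MaxSAT resolution refutation in which all clauses have width at most $N^c$ and all derived clauses have finite weights. Substituting the circuits gives a local refutation with $s=N^{2c+1}$, for large $N$. The width condition is automatic if there are at most $N^c$ variables. Splitting, the negative weights of [19], and rules for parity or cardinality constraints on $N^c$ variables are covered as well.

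**Integration in SAT solvers.** A solver may use MaxSAT reasoning to justify learned clauses, with a different encoding on each occasion.

**Definition 3.** An *$(s,W)$-run* on $\mathcal F$ is a sequence of sets $Q=H_0,H_1,\dots,H_T=\emptyset$, each with a circuit of size at most $s$, together with a local MaxSAT refutation of $\mathcal F$ on each set $H_{t-1}\setminus H_t$. Its length is the sum of the lengths of these refutations.

Here $H_t$ is the set of assignments satisfying the learned clauses stored at time $t$. Examples 1 and 2 have $T=1$. Ordinary resolution steps and clause deletions have length 1, since in those cases the gadget $\{(\bot,1)\}$ with budget 0 is vacuously locally valid.

**Theorem 1.** There is an absolute constant $a$ such that, for $s\ge2$ and $W\le2^s$, every $(s,W)$-run of length $L$ yields a counting refutation of mass at most $11s^2WL$ over the sets with circuits of size $s^a$.

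*Proof.* Consider one local refutation on $U$, of length $\ell\ge1$. Associate with a gadget the function $\Delta=K-\mathrm{cost}_{\mathcal S}$, and with a step the function $\Delta=\mathrm{cost}_{\mathcal A}-\mathrm{cost}_{\mathcal B}$. These functions sum to the total budget minus the final cost. Hence $\sum\Delta=-1-J$, where $J$ is a nonnegative combination of $Q$ and the falsifying sets of the final constraints. The coefficients of $J$ sum to at most $2sW\ell$. Multiplying by $U$ gives
$$U=-U\cdot J-\sum U\cdot\Delta .$$

Fix one $\Delta$, and let $C_1,\dots,C_u$ be the clauses witnessing its local validity. Partition $U$ into $U_0$, where all these clauses hold, and sets $U_i$, where $C_i$ is the first to fail. On each part write
$$\Delta=\sum_{v=1}^{2sW}\big([\Delta\ge v]-[\Delta\le-v]\big).$$
On $U_0$ we have $\Delta\ge0$, so this part contributes only terms of the second sum in (1). For $i\ge1$ we have $U_i\subseteq A(C_i)$, so this part contributes terms of the first sum. Thus $U$ has an expression of the form of the left side of (1), with mass at most $4sW(s+1)\ell+2sW\ell\le10s^2W\ell$. Weights have $O(s)$ bits, so all sets involved have circuits of size polynomial in $s$.

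Finally, substitute these expressions into
$$1=H_0-H_T=\sum_t (H_{t-1}\setminus H_t)-\sum_t(H_t\setminus H_{t-1}).$$
The last sum adds $T\le L$ to the mass. ∎

If $W>2^s$ then $LW>2^N$, and the lower bounds below hold trivially.

**Lemma 3.** A tree-like semantic refutation with $L$ nodes over $\mathcal L$ yields a counting refutation of mass at most $2L$. Its family depends only on $\mathcal L$ and has $O\big((|\mathcal L|+3^N)^3\big)$ members.

*Proof.* At a node $S$ with children $S_1,S_2$ we have $S_1+S_2-S=(S_1\cap S_2)+((S_1\cup S_2)\setminus S)$. A missing child is treated as $\emptyset$. Sum over all internal nodes. ∎

## 4 Long MaxSAT Proofs for Random Formulas

Let $\mathcal F$ consist of $m$ independent uniformly random clauses, each on $k$ distinct variables. If $m\ge N2^k$, the expected number of satisfying assignments is at most $(2/e)^N$, so $\mathcal F$ is unsatisfiable with high probability.

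This section constructs a linear functional that separates the two sides of (1). The formula is sampled in two stages: first $m$ pairs of clauses, then one clause from each pair. Every line is decomposed after the first stage. The second stage is still uniformly random at that point, so Lemma 1 applies to all pieces of all lines.

### 4.1 A Pseudo-Measure for Arbitrary Lines

Fix $0<\varepsilon<1/2$ and let $N$ be large. Assume that
$$N\le M,\qquad \frac{400}{\varepsilon^2}\log M\le k\le N,\qquad m\le M2^k,\qquad|\mathcal L|\le2^M, \tag{2}$$
where $\mathcal L$ is fixed before $\mathcal F$ is drawn. Put
$$\beta=\frac{\varepsilon}{100},\quad w=\Big\lceil\frac{\beta N}{\log M}\Big\rceil,\quad r=M^2,\quad\Lambda=12M,\quad\theta=\frac1{8r^2\Lambda},$$
$$B=M^{6w},\qquad\eta=B^4\,2^{-(1-\varepsilon)N/2}.$$
Each of $2$, $r$, $\Lambda+1$ and $1/\theta$ is at most $M^6$. By (2) we have $6\log M\le\beta N$, and so $B\le2^{7\beta N}$.

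Draw independent clauses $C_i^+,C_i^-$ for $i\in[m]$, and a uniform $y\in\{\pm1\}^m$. The clauses $C_i^{y_i}$ form $\mathcal F$. The items are the positions $(i,\pm)$, and $\varphi(x)$ is the set of positions whose clause $x$ falsifies. Let $X$ be the set of assignments that falsify at most one clause of every pair. For $I\subseteq[m]$, let $\mu_I$ be the measure of the assignments that falsify some clause of each pair in $I$.

**Lemma 4.** With high probability over the pairs:

- (i) $\mu(X)\ge1/2$;
- (ii) $|\varphi(x)|\le\Lambda$ for all $x$;
- (iii) $\mu\{x:K\subseteq\varphi(x)\}\le2^{-(1-\varepsilon)N}$ for every set $K$ of at least $w$ items;
- (iv) $\sum_{0<|I|<w}\mu_I^2=o(1)$.

*Proof.* (i) The expected measure of $Q\setminus X$ is at most $m4^{-k}\le M2^{-k}=o(1)$.

(ii) For fixed $x$, the number $|\varphi(x)|$ is binomial with mean at most $2M$. It exceeds $12M$ with probability at most $2^{-12M}$. Take a union bound over $x$.

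(iii) Fix $x$ and a set $V$ of fewer than $(1-\varepsilon)N$ variables. A random clause lies inside $V$ and is falsified by $x$ with probability at most $2^{-k}(1-\varepsilon)^k$. The probability that this happens at $w$ positions is at most
$$(2M2^{-\varepsilon k})^w\le M^{-3w/\beta}\le2^{-3N}.$$
There are at most $4^N$ choices of $(x,V)$. So, with high probability, any $w$ positions falsified by a common assignment mention at least $(1-\varepsilon)N$ variables.

(iv) Suppose $x$ and $x'$ agree on a fraction $\alpha$ of the variables. The probability that each of them falsifies a clause of a given pair is at most $p=2\cdot2^{-k}\alpha^k+2\cdot4^{-k}$. The expectation of the sum in (iv) is therefore at most $\mathbb E_{x,x'}\sum_{0<j<w}(mp)^j$.

If $\alpha\le3/4$, then $mp\le4M(3/4)^k=o(1)$. The case $\alpha>3/4$ has probability at most $e^{-N/8}$, and in that case the inner sum is at most $(4M+1)^w\le B$. Both contributions are $o(1)$, and Markov's inequality finishes the proof. ∎

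Fix pairs satisfying Lemma 4. From now on only $y$ is random. Call a polynomial in $y$ *high* if each of its monomials $y_I=\prod_{i\in I}y_i$ has $w\le|I|\le2w$ and a coefficient of absolute value at most $\mu_I$.

**Lemma 5.** A fixed high polynomial $h$ satisfies $|h(y)|\le\eta$ with probability at least $1-2^{-r}$.

*Proof.* By (iii), $\mu_I\le2^w2^{-(1-\varepsilon)N}$ whenever $|I|\ge w$. By (ii), $\sum_{|I|\le2w}\mu_I\le(\Lambda+1)^{2w}$. Hence $\|h\|^2\le B^32^{-(1-\varepsilon)N}$. Apply Lemma 1, using $r^{2w}\le B^2$. ∎

Let $\sigma_i=A(C_i^-)-A(C_i^+)$ and $\xi_i=y_i\sigma_i$. Write $\sigma_I$ and $\xi_I$ for their products over $i\in I$. For $x\in X$, the value $\xi_i(x)$ is $-1$ if $x$ falsifies the chosen clause of pair $i$, is $+1$ if it falsifies the other clause, and is $0$ otherwise. Define
$$\rho(x)=\sum_{|I|<w}\xi_I(x),\qquad\Phi(f)=\mathbb E_{x\in Q}\big[X(x)\,\rho(x)\,f(x)\big].$$

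**Lemma 6.** With high probability over $y$, for all $S\in\mathcal L$ and $C\in\mathcal F$,
$$\Phi(Q)\ge\tfrac14,\qquad|\Phi(S\cap A(C))|\le\eta,\qquad\Phi(S)\ge-2\eta .$$

*Proof.* *Normalization.* The mean of $\Phi(Q)$ is $\mu(X)\ge1/2$, and its variance is $o(1)$ by (iv). Apply Chebyshev's inequality.

*Axioms.* Fix $S\in\mathcal L$ and an item $(i,e)$, and put $S'=S\cap A(C_i^e)\cap X$. The polynomial
$$h(y)=\sum_{I\ni i,\ |I|=w}y_I\,\mathbb E_x[S'\sigma_I]$$
is high. If $y_i=e$, then $\xi_i=-1$ on $S'$. The terms $I$ and $I\cup\{i\}$ of $\rho$ then cancel whenever both occur, which leaves
$$\rho=\sum_{I\not\ni i,\ |I|=w-1}\xi_I=-\sum_{I\ni i,\ |I|=w}\xi_I\quad\text{on }S'.$$
So $\Phi(S\cap A(C_i^e))=-h(y)$, and Lemma 5 applies.

*Nonnegativity.* Fix $S\in\mathcal L$, and apply Lemma 2 to $S\cap X$ with $t=2w$. The partition does not depend on $y$. By (c) and (iii), the remainder has $\mu(R)\le B^22^{-(1-\varepsilon)N}$. By (ii), $|\rho|\le B$ everywhere. Hence $|\Phi(R)|\le\eta$.

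For a piece $P$, let $\hat K\subseteq[m]$ be the set of pairs that meet its kernel. Define
$$\rho_P=\sum_{I:\ |I\setminus\hat K|<w}\xi_I=\prod_{i\in\hat K}(1+\xi_i)\cdot\sum_{I\cap\hat K=\emptyset,\ |I|<w}\xi_I .$$
The first factor is a nonnegative constant on $P$. The average of the second factor over $P$ is $1+\sum_{0<j<w}h_j(y)$, where $h_j$ is homogeneous of degree $j$ with coefficients $\mathbb E_{x\in P}\,\sigma_I(x)$.

Apply (b) to the $2^j$ ways of choosing one item from each pair in $I$. This shows that each coefficient is at most $(2\theta)^j$ in absolute value. By (ii), the absolute values sum to at most $\Lambda^j$. Thus $\|h_j\|\le(2\theta\Lambda)^{j/2}=(2r)^{-j}$. By Lemma 1, $|h_j(y)|\le2^{-j}$ except with probability $2^{-r}$. When this holds for all $j$, we get $\mathbb E_x[P\rho_P]\ge0$.

It remains to compare $\rho_P$ with $\rho$, which is done for all pieces together. Let
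$$h^*(y)=\sum_P\mathbb E_x[P\,(\rho_P-\rho)].$$
Only monomials with $w\le|I|\le2w$ occur. The coefficient of $y_I$ is $\mathbb E_x[S_I\sigma_I]$ for a union of pieces $S_I$, so its absolute value is at most $\mu_I$. Therefore $h^*$ is high. Outside the exceptional events,
$$\Phi(S)=\sum_P\mathbb E_x[P\rho_P]-h^*(y)+\Phi(R)\ge-2\eta .$$

The last two parts of the proof excluded at most $2^M(2m+1+w2^N)\le2^{4M}$ events, each of probability at most $2^{-M^2}$. ∎

### 4.2 An Exponential Bound on Counting Refutations

Applying $\Phi$ to (1) shows that the mass is at least $1/(8\eta)$. Since $B^4\le2^{0.28\varepsilon N}$, Lemmas 4 and 6 prove the following.

**Theorem 2.** Fix $0<\varepsilon<1/2$. Let $M,k,m$ and a fixed family $\mathcal L$ satisfy (2). With high probability, every counting refutation over $\mathcal L$ of a random $k$-CNF formula with $m$ clauses has mass at least $2^{(1/2-\varepsilon)N}$.

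**Corollary 1.** For all $c\ge1$ and $\varepsilon>0$ there is a constant $\kappa$ with the following property. Let $\mathcal F$ be a random $k$-CNF formula with $k=\lceil\kappa\log N\rceil$ and $N2^k$ clauses. With high probability, $\mathcal F$ is unsatisfiable and, for every $W$, every $(N^c,W)$-run on $\mathcal F$ has length at least $2^{(1/2-\varepsilon)N}/W$. Moreover, every tree-like semantic refutation whose lines are circuits of size $N^c$ has at least $2^{(1/2-\varepsilon)N}$ nodes.

*Proof.* We may assume $\varepsilon<1/2$. The families in Theorem 1 and Lemma 3 do not depend on $\mathcal F$, and they have $2^{N^{O(c)}}$ members. Apply Theorem 2 with $\varepsilon/2$. ∎

For $m=2^{o(N)}$, the constant $1/2$ in Theorem 2 is optimal. This statement concerns mass, not the number of steps.

**Proposition 1.** Every unsatisfiable formula with $m$ clauses has a counting refutation of mass at most $2m2^{N/2}$ over the $2^{N+1}$ sets defined by one parity equation.

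*Proof.* Let $f(x)$ be the reciprocal of the number of clauses that $x$ falsifies. Then $\sum_CA(C)\cdot f=1$. By Parseval's identity and Cauchy–Schwarz, the Fourier coefficients of $f$ have absolute sum at most $2^{N/2}$. Each character is the difference of two sets in the family. ∎

## 5 Eliminating Re-Encodings from Composed Formulas

Let $\mathcal G$ be a CNF formula on variables $z_1,\dots,z_n$, with truth values written as $\pm1$. Split $N=nb$ variables into blocks $x^1,\dots,x^n$ of $b$ bits, and put $q=2^b$. Let $g_1,\dots,g_n:\{0,1\}^b\to\{\pm1\}$ be independent uniformly random functions.

The formula $\mathcal G\circ g$ expresses $\mathcal G$ with $z_i=g_i(x^i)$. For every clause of $\mathcal G$, and every assignment to the corresponding blocks that falsifies it, $\mathcal G\circ g$ has one clause forbidding that assignment. If $\mathcal G$ has constant width and $b=O(\log n)$, then $\mathcal G\circ g$ has polynomial size.

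### 5.1 A Lifting Theorem

Assume that $\mathcal L$ is fixed before $g$ is drawn, and that
$$N\le M,\qquad|\mathcal L|\le2^M,\qquad q\ge(8M)^{32}. \tag{3}$$
In particular $8n\le q^{1/32}$. For $h=\sum_Ih_Iz_I$, write $\|h\|_*=\sum_I2^{|I|}|h_I|$.

**Lemma 7.** If $\|h\|_*\le\tau$, then $\tau+h$ is a conical junta of degree at most $\deg h$ and mass at most $2\tau$.

*Proof.* Write $\tau+h=(\tau-\sum|h_I|)+\sum|h_I|(1\pm z_I)$. For $I\neq\emptyset$, the function $1\pm z_I$ is twice a sum of $2^{|I|-1}$ subcubes. ∎

For $S\subseteq Q$ define the polynomial
$$p_S(z)=\mathbb E_x\Big[S(x)\prod_{i=1}^n\big(1+z_ig_i(x^i)\big)\Big].$$
This expression is linear in the indicator of $S$. Let $\mathcal L'$ consist of all intersections of a member of $\mathcal L\cup\{Q\}$ with a subcube.

**Lemma 8.** With probability at least $1-2^{-M}$ over $g$, the following holds for all $1\le d\le n$ and $S\in\mathcal L'$. There is a conical junta $J_S$, of degree less than $2d$ and mass at most $2^d$, such that:

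- (i) every coefficient of $p_S-J_S$ has absolute value at most $2q^{-7d/32}$;
- (ii) if $S\subseteq A(C)$ for a clause $C$ of $\mathcal G\circ g$, for any $\mathcal G$, then every subcube of $J_S$ falsifies a clause of $\mathcal G$;
- (iii) $\|J_Q-1\|_*\le1/4$.

*Proof.* Apply Lemma 2 to $S$ with $\varphi(x)=\{(i,x^i):i\le n\}$, $\theta=q^{-1/2}$, $w=d$ and $t=n$. The partition does not depend on $g$, and (c) gives $\mu(R)\le q^{-d/2}$.

Consider a piece $P$ whose kernel fixes the blocks $i\in\hat K$ to values $u_i$. For nonempty $I$ disjoint from $\hat K$, let
$$\delta_{P,I}=\mathbb E_{x\in P}\prod_{i\in I}g_i(x^i).$$
This is a polynomial of degree $|I|$ in the $nq$ table entries of $g$. Its coefficients are nonnegative, sum to 1, and are at most $\theta^{|I|}$ by (b). Its norm is therefore at most $q^{-|I|/4}$. Lemma 1 with $r=8M$ gives
$$|\delta_{P,I}|\le q^{-7|I|/32}$$
except with probability $2^{-8M}$. There are at most $2^{7M}$ choices of $(S,d,P,I)$, so we may assume the bound for all of them. It implies
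$$\sum_{I\ne\emptyset}2^{|I|}|\delta_{P,I}|\le\sum_{j\ge1}(2nq^{-7/32})^j\le\tfrac14. \tag{4}$$

We have $p_S=p_R+\sum_Pp_P$, where
$$p_P=\mu(P)\prod_{i\in\hat K}\big(1+z_ig_i(u_i)\big)\cdot\Big(1+\sum_{I\ne\emptyset}\delta_{P,I}\,z_I\Big).$$
Obtain $J_S$ by dropping $p_R$ and all terms with $|I|\ge d$. The product over $\hat K$ is a subcube multiplied by $2^{|\hat K|}\le2^{d-1}$. By (4) and Lemma 7, the truncated last factor is a conical junta of mass at most 2. This gives the bounds on degree and mass.

Every coefficient of $p_R$ is at most $\mu(R)$ in absolute value. Every coefficient dropped from $p_P$ is at most $\mu(P)q^{-7d/32}$. This proves (i).

In case (ii), the blocks of $C$ are constant on $S$. By (b) they belong to every kernel, and their values under $g$ falsify a clause of $\mathcal G$.

For $S=Q$, the procedure of Lemma 2 returns a single piece with empty kernel. So (4) gives (iii). ∎

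**Theorem 3.** Assume (3). With probability at least $1-2^{-M}$ over $g$, the following holds for every $\mathcal G$ and every $1\le d\le n$. If $\mathcal G\circ g$ has a counting refutation over $\mathcal L$ of mass $\omega\le q^{d/8}$, then $\mathcal G$ has a Sherali–Adams refutation of degree less than $2d$ and mass at most $2^{d+2}\omega$.

*Proof.* Take a refutation (1), and set
$$E=\sum_ja_jJ_{S_j\cap A(C_j)}-\sum_jb_jJ_{T_j}-J_Q .$$
The same expression with $p$ in place of $J$ vanishes by linearity. By Lemma 8(i), every coefficient of $E$ is at most $2(\omega+1)q^{-7d/32}\le4q^{-3d/32}$ in absolute value. Since $\deg E<2d$,
$$\|E\|_*\le(3n)^{2d}\cdot4q^{-3d/32}\le4\,(3/8)^{2d}q^{-d/32}\le\tfrac14 .$$
By Lemma 7, both $\frac14+E$ and $J_Q-\frac34$ are conical juntas of mass at most $\frac12$. Moreover,
$$\sum_ja_jJ_{S_j\cap A(C_j)}-\Big(\sum_jb_jJ_{T_j}+\big(J_Q-\tfrac34\big)+\big(\tfrac14+E\big)\Big)=\tfrac12 .$$
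By Lemma 8(ii), twice this identity is a Sherali–Adams refutation of $\mathcal G$. Its mass is at most $2^{d+1}\omega+2$. ∎

On composed formulas, arbitrary lines therefore save at most a polynomial over plain clauses.

**Corollary 2.** Under (3) and for $g$ as in Theorem 3, if $\mathcal G\circ g$ has a counting refutation of mass $\omega$ over $\mathcal L$, then it has a Sherali–Adams refutation of mass at most $q^3\omega^{25}$.

*Proof.* If $\omega>q^{n/8}$, list all $q^n$ assignments. Otherwise take the least $d\ge1$ with $\omega\le q^{d/8}$, so that $q^d\le q\omega^8$. Substitute $z_i=g_i(x^i)$ in the refutation given by Theorem 3. Each subcube becomes a disjoint union of at most $q^{2d}$ subcubes. If it falsified a clause of $\mathcal G$, each of these falsifies a clause of $\mathcal G\circ g$. The mass is at most $q^{2d}2^{d+2}\omega\le q^{3d}\omega$. ∎

### 5.2 Urquhart Formulas & Formulas Easy for Resolution

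Two published results supply the base formulas.

- **(G1)** Tseitin formulas on bounded-degree expanders, that is, Urquhart formulas, have polynomial-size extended resolution refutations [21]. They need Positivstellensatz degree $\Omega(n)$ [11], and hence Sherali–Adams degree $\Omega(n)$.
- **(G2)** There are $n$-variable formulas with constant-width resolution refutations whose integer Sherali–Adams refutations of degree $n^{o(1)}$ need coefficients of magnitude $2^{n^{\Omega(1)}}$ [9].

Statement (G2) extends to real coefficients. A real refutation of degree $D$ has $t=n^{O(D)}$ terms after equal terms are merged. Multiply it by $Z=t2^D+1$ and round the coefficients. The left side becomes $Z+e$, where $e$ is an integer polynomial in 0/1 variables whose coefficients have absolute sum at most $Z-1$. A monomial and its complement are both sums of subcubes, so $Z+e-1$ is an integer conical junta. Subtracting it gives an integer refutation whose mass has grown by a factor $n^{O(D)}$.

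**Theorem 4.** For every $c\ge1$ there are two families of unsatisfiable CNF formulas, with $N$ variables, polynomial size and width $O(\log N)$, with the following properties.

1. The first has polynomial-size extended resolution refutations. Every $(N^c,W)$-run of length $L$ on it has $LW\ge2^{\Omega(N)}$.
2. The second has polynomial-size resolution refutations. Every $(N^c,W)$-run of length $L$ on it has $LW\ge2^{N^{\Omega(1)}}$.

The same lower bounds hold for the number of nodes in a tree-like semantic refutation whose lines are circuits of size $N^c$.

*Proof.* Let $\mathcal L$ contain the families from Theorem 1 and Lemma 3. Then $|\mathcal L|\le2^M$ with $M=N^{c'}$ for a constant $c'\ge1$. With $b=\lceil33c'\log n\rceil$, condition (3) holds for large $n$. Fix $g$ as in Theorem 3 and compose it with the formulas of (G1) and (G2).

For (G1), apply Theorem 3 with $d$ a small multiple of $n$. The mass of any counting refutation exceeds $q^{d/8}=2^{\Omega(N)}$. For (G2), mass $2^{n^{o(1)}}$ would give a Sherali–Adams refutation of degree $n^{o(1)}$ and mass $2^{n^{o(1)}}$, which is impossible. Theorem 1 and Lemma 3 transfer these bounds to runs and to tree-like refutations.

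For the first upper bound, extended resolution defines each $z_i=g_i(x^i)$ with $O(bq)$ gates and derives the clauses of $\mathcal G$ by exhaustive case analysis. For the second, a constant-width refutation of $\mathcal G$ has polynomially many clauses. Replace each by its $q^{O(1)}$ composed clauses. Every inference involves $O(1)$ blocks, so it is simulated in $q^{O(1)}$ resolution steps. ∎

**Comparison with tree-like proofs.** The lower bounds for counting refutations cannot be obtained by simulating them with tree-like proofs. This follows from a third result of [9].

- **(G3)** The sink-of-potential-line formulas have polylogarithmic width, and Sherali–Adams refutations of polylogarithmic degree and quasi-polynomial mass. Any sum $\sum_Cf_C\cdot A(C)$ over their clauses that takes all its values in $[\frac12,\frac32]$ has a summand of degree $n^{\Omega(1)}$.

**Proposition 2.** For every $c\ge1$ there are formulas of quasi-polynomial size, with Sherali–Adams refutations of quasi-polynomial mass, whose tree-like semantic refutations with lines of circuit size $N^c$ need $2^{N^{\Omega(1)}}$ nodes.

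*Proof.* Compose the formulas of (G3) with $g$, where $b$ is a large enough multiple of $\log n$. The upper bound follows by substitution, as in Corollary 2.

Take a tree-like refutation with $L\le2^N$ nodes. The standard balanced search for a falsified leaf [15] partitions $Q$ into at most $L$ sets. Each lies inside some $A(C)$ and is an intersection of $O(N)$ lines or complements of lines. This is an identity (1) of mass at most $L$ with no terms $b_jT_j$, over a fixed family of $2^{N^{O(c)}}$ sets.

For any $d\le n$ with $L\le q^{d/8}$, the proof of Theorem 3 now gives $\sum_ja_jJ_{S_j\cap A(C_j)}=J_Q+E$. The right side takes values in $[\frac12,\frac32]$, and every summand on the left has degree less than $2d$. By (G3), $d\ge n^{\Omega(1)}$, and so $\log L\ge n^{\Omega(1)}$. ∎

## 6 Conclusions & Research Directions

The dual-rail encoding lets MaxSAT resolution count, and counting is enough for the pigeonhole principle. This paper bounds what further encodings can add when they are local, the weights are bounded, and the learned hard clauses fit within a fixed polynomial. Under these conditions, random formulas of sufficiently large logarithmic width remain exponentially hard. On randomly composed formulas, such encodings save at most a polynomial over Sherali–Adams in the original variables.

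The main question left open is whether Corollary 1 holds without the dependence on $W$. Large weights can simulate unrestricted clause learning, so a positive answer would give lower bounds for resolution with any fixed polynomial number of extension variables. By Proposition 1, a bound on mass cannot achieve this, and an argument would have to use the number of terms. A second question is whether unweighted runs on random formulas need $2^{(1-\varepsilon)N}$ steps. A third is whether Theorem 3 extends to sums of squares, which would cover MaxSAT bounds based on semidefinite programming.
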